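\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{Limits of coupling-robust accuracy in overparameterized multiphysics physics-informed neural networks under block-diagonal preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block-diagonal Gauss--Newton (GN) preconditioning bounds the tangent kernel of a multiphysics physics-informed neural network independently of the coupling strength $\gamma$, and this has been proposed as an explanation of coupling-robust accuracy. This study shows that the spectral guarantee cannot be strengthened to an accuracy guarantee. We consider linear constant-coefficient systems with one network per field. First, on fixed collocation points and with Jacobians of maximal rank, undamped block GN drives the residual to zero but misses some smooth solutions by an amount that more points do not reduce, unless the system decouples. Second, for two linearized networks with Jacobians of full row rank, we determine the exact trade-off between the kernel condition number $\kappa$ and the error at the collocation points, over all block-diagonal preconditioners. On a reversible exchange problem the least relative error is $1-(\sqrt\kappa-1)/(2\gamma)$ for $\kappa\le(1+2\gamma)^2$, and no fixed equation weights lower it. On that problem, with fixed weights, every block-preconditioned gradient flow with a bounded kernel needs time $\Omega(\gamma^2)$ to halve the error, even with feature learning. Third, we consider drawing $N$ fresh points at each step. For the periodic exchange system, linearized networks with a common stationary kernel, and sampling invariant under translation and reflection, damped block GN diverges in mean from generic initial errors, at every constant step size, once the effective dimension of a network exceeds $N+2.3\sqrt\gamma$. At effective dimension $N$ it can converge.
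\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{raissi} approximate the solution of a partial differential equation (PDE) by minimizing its residual at collocation points. Their training is commonly analyzed through the neural tangent kernel (NTK), whose eigenvalues set the decay rates of that residual \cite{wang}. Natural-gradient methods \cite{muller} and Kronecker-factored optimizers such as SOAP \cite{soap} are used to make these rates more uniform.

Park, Kim, and Hong \cite{park} applied this viewpoint to coupled systems in which each of $S$ fields has its own network. They proved that the largest NTK eigenvalue grows as $\Omega(\gamma^2)$ under linear coupling of strength $\gamma$, whereas block-diagonal Gauss--Newton (GN) preconditioning keeps it at most $S$. If each network's Jacobian has full row rank, the preconditioned kernel is $S$ times the identity, and the linearized residual vanishes after one step. They contrast this with iteration lower bounds for diagonal preconditioners, and they note that the link to final accuracy rests on experiments.

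Later analyses of coupled PINNs describe the growth of the condition number under strong convection \cite{kouma} and give criteria for kernel positivity and convergence of the training loss \cite{lyu}. These results also concern the residual. An overparameterized model has many states of zero residual, however, and the preconditioner selects among them \cite{amari}. To our knowledge, it has not been determined which state block GN selects for a coupled PDE, or whether any block-diagonal preconditioner can be both well conditioned and accurate in this regime.

This study has two aims: (i) to determine how much accuracy is compatible with a given condition number, and (ii) to decide whether resampling the collocation points, the usual protection against overfitting, repairs block GN.

\textbf{Contributions.}\; All results concern linear systems with one network per field.
(1)~We compute the limit of undamped block GN on fixed points when the Jacobians have maximal rank. The limit gives every field its correct contribution to the equations, for every solution, if and only if the system decouples (Theorem~\ref{thm:limit}). On the thermoelasticity benchmark of \cite{park}, with linearized networks, the kernel has condition number $2$, yet the relative displacement error at $\gamma=100$ tends to $2.9$ as the points become dense.
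(2)~For two linearized networks of full row rank, we find the exact trade-off between conditioning and error at the collocation points (Theorem~\ref{thm:frontier}). For a reversible exchange system with fixed weights, we obtain tight lower bounds on the time to reach accuracy: $\Omega(\gamma^2)$ for flows with a bounded kernel, including nonlinear networks, and $\Omega(\gamma)$ steps for stable polynomial acceleration of linearized networks (Corollary~\ref{cor:exchange}). These bounds apply to block GN itself.
(3)~For the same system, with a common stationary tangent kernel and invariant sampling, we prove that resampled block GN is unstable at every step size once the effective dimension exceeds the batch size by more than $2.3\sqrt\gamma$ (Theorem~\ref{thm:diverge}). Without damping, it is unstable for every $\gamma>0$ when its kernel equals $2I$ on every batch. With small damping and large enough batches, the instability persists for linearized tanh networks of large finite width (Proposition~\ref{prop:tanh}).

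\section{Background}

\subsection{Multiphysics PINNs}

Consider $S$ equations for $S$ scalar fields,
\begin{equation}
  \sum_{k=1}^S \cA_k u_k=f,\qquad
  \cA_k=\sum_{|\alpha|\le m}a_{k,\alpha}\,\partial^\alpha,\qquad a_{k,\alpha}\in\R^S .
  \label{eq:system}
\end{equation}
The column $\cA_k$ lists the terms that field $k$ contributes to the equations. Field $k$ is represented by a network $\hat u_k$ with parameters $\theta_k$ and initial output $\hat u_k^0$. Boundary conditions are periodic or built into the networks, so only interior residuals occur, as in the analysis of \cite{park}.

The residuals at the points $X=(x_1,\dots,x_N)$ form a vector $r\in\R^{SN}$, and $r^{(i)}$ denotes the block of equation $i$. The loss is $\frac12\|r\|_\Lambda^2=\frac12r^\top\Lambda r$, where $\Lambda$ is a positive diagonal weight matrix. We write $J_k=\partial r/\partial\theta_k$.

A \emph{linearized} network has the form $\hat u_k=\hat u_k^0+h_k$. Here $h_k$ ranges over the reproducing kernel Hilbert space $\cH_k$ of the tangent kernel, which we take to be continuously embedded in $C^m$, and we identify $\theta_k$ with $h_k$.

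\subsection{Block-diagonal Preconditioning}

A block-diagonal preconditioner consists of operators $P_k\succeq0$. It defines the flow and the kernel
\begin{equation}
  \dot\theta_k=-P_kJ_k^\top\Lambda r,\qquad
  K=\sum_kK_k,\qquad K_k=\Lambda^{1/2}J_kP_kJ_k^\top\Lambda^{1/2}.
  \label{eq:flow}
\end{equation}
Discrete training takes Euler steps of size $\eta_t$. Diagonal, Kronecker-factored, and layer-wise preconditioners all have this form. Block GN is the choice $P_k=(J_k^\top\Lambda J_k)^+$, for which each $K_k$ is an orthogonal projector and hence $\lmax(K)\le S$ \cite{park}.

The iteration lower bound of \cite{park} is $\Omega(\gamma^2)$ for a fixed diagonal preconditioner and $\Omega(\gamma)$ for a varying one. It assumes linearized networks and one-way coupling, and it becomes trivial at a weight ratio of order $\gamma^2$. By measuring the solution error instead of the residual, we obtain bounds for all block-diagonal preconditioners and all fixed equation weights.

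\subsection{Implicit Bias and Subsampling}

Preconditioned gradient descent selects the interpolant of least norm in the preconditioner's metric \cite{amari}, and PINN failures have been attributed to overfitting \cite{andersen}. The closest analysis of block pseudoinverse updates is that of Hellkvist, \"Oz\c{c}elikkale, and Ahl\'en \cite{hellkvist}, who compute the generalization error of distributed regression with isotropic Gaussian features, including with fresh batches. Equal sharing of a residual among overparameterized blocks already occurs in their algorithm. In their model the cross-block terms have mean zero; the instability proved here comes from the nonzero mean that a PDE gives these terms.

Goldshlager, Hu, and Lin \cite{goldshlager} treat subsampled \emph{full} GN as a sketch-and-project method, which converges on consistent linear least-squares problems. Theorem~\ref{thm:diverge} shows that this property can be lost by splitting the parameters into just two blocks. The block method can be viewed as a Kaczmarz iteration with a mismatched adjoint, for which convergence is known to need extra conditions \cite{lorenz}.

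\section{Benchmark Systems}

We use the two linear benchmarks of \cite{park} and one system with symmetric coupling.

\subsection{1D Thermoelasticity (Linear, One-way Coupling)}

On $[0,1]$, with Dirichlet conditions,
\begin{equation}
  -T''=\pi^2\sin\pi x,\qquad
  -u''+\gamma T'=f_u:=4\pi^2\sin2\pi x+\gamma\pi\cos\pi x .
\end{equation}
The solution is $T^*=1+\sin\pi x$ and $u^*=\sin2\pi x$.

\subsection{1D Reaction--Diffusion (Linear, Bidirectional)}

On $[0,1]$, with Dirichlet conditions and forward rate $\gamma$,
\begin{equation}
  c_A''-\gamma c_A+c_B=f_1,\quad
  c_B''+\gamma c_A-(1+\gamma)c_B+c_C=f_2,\quad
  c_C''+\gamma c_B-c_C=f_3 .
\end{equation}
The data are manufactured from $c_A^*=2+\sin\pi x$, $c_B^*=2+\cos\pi x$, and $c_C^*=2+\sin2\pi x$.

\subsection{1D Reversible Exchange (Linear, Symmetric)}

On the circle $\mathbb T=\R/2\pi\mathbb Z$, two species diffuse, decay, and convert into each other at rate $\gamma>0$:
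\begin{equation}
  \cD c_1+\gamma(c_1-c_2)=f_1,\qquad
  \cD c_2+\gamma(c_2-c_1)=f_2,\qquad \cD=1-\partial_x^2 .
  \label{eq:exchange}
\end{equation}
The operator is symmetric and bounded below by the identity, so the problem is well posed uniformly in $\gamma$. The symbol of $\cD$ is $\nu_\xi=1+\xi^2$, $\xi\in\mathbb Z$.

\section{Theoretical Analysis}

\subsection{Setup and Notation}

Let $V_k=\operatorname{span}_\alpha\{a_{k,\alpha}\}\subseteq\R^S$. This is the set of values that $\cA_kh$ can take at one point.

\begin{assumption}[Segregated networks, linear system]
\label{asm:basic}
The networks have disjoint parameters, and the system has the form \eqref{eq:system} with every $V_k\neq\{0\}$ and $V_1+\dots+V_S=\R^S$.
\end{assumption}

This assumption holds throughout. The conditions on $V_k$ say that every field occurs and that no combination of the equations is free of unknowns. On fixed points, define the \emph{contribution} of field $k$ and its correct value by
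\begin{equation}
  z_k=\cA_k(\hat u_k-\hat u_k^0)(X),\qquad z_k^*=\cA_k(u_k^*-\hat u_k^0)(X).
\end{equation}
With $b=-r(0)$, we have $r=\sum_kz_k-b$ and $\sum_kz_k^*=b$. The loss therefore sees only the sum of the contributions. By the chain rule, the flow \eqref{eq:flow} satisfies
\begin{equation}
  \Lambda^{1/2}\dot z_k=-K_k\Lambda^{1/2}r
  \label{eq:zdot}
\end{equation}
exactly, whether or not the networks are linearized.

\subsection{Overparameterized Block GN Solves a Different Problem}

The column space of $J_k$ always lies in $V_k^N$, the space of residual vectors whose value at each point belongs to $V_k$. We first consider networks that attain this maximal rank.

\begin{assumption}[Saturation]
\label{asm:sat}
The block GN flow exists for all $t\ge0$, and $\operatorname{col}(J_k)=V_k^N$ along it for every $k$.
\end{assumption}

When $V_k=\R^S$, this is the full-row-rank premise of \cite{park}. For linearized networks it holds whenever $\cH_k$ can interpolate derivatives up to order $m$ at the collocation points. Let $\Pi_k$ be the orthogonal projector onto $V_k$, and let $\Pi=\sum_k\Pi_k\succ0$.

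\begin{theorem}[Limit of saturated block GN]
\label{thm:limit}
Under Assumptions~\ref{asm:basic} and~\ref{asm:sat}, the following hold.

(i)~If $\Lambda=I$, then at each collocation point $r(t)=-e^{-t\Pi}b$ and $z_k(t)\to\Pi_k\Pi^{-1}b$.

(ii)~Let $\Lambda=I$. If every $V_k$ is a line, which means that a constant recombination of the equations decouples the system, then $z_k(t)\to z_k^*$ for every solution. Otherwise there are a smooth compactly supported $h$, a ball $\mathcal B$, and $c>0$, depending only on the operator and the domain, such that for $u^*=\hat u^0+h$,
\[
  \liminf_{t\to\infty}\|\hat u(t)-u^*\|_{C^m}\ge c
\]
for every collocation set that meets $\mathcal B$.

(iii)~Let the weights be arbitrary, possibly depending on the point and on time. Suppose that equation $i$ involves $n_i$ fields and that $V_k$ contains the coordinate vector $\mathbf e_i$ for each of them. Then $z_k^{(i)}(t)\to b^{(i)}/n_i$ for each of these fields.
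\end{theorem}

\begin{proof}
\emph{Part (i).} By saturation, $K_k$ acts as $\Pi_k$ at each point. Thus $\dot z_k=-\Pi_kr$ and $\dot r=-\Pi r$, and integration gives the claim.

\emph{Part (ii).} If the $V_k$ are lines, they are linearly independent because they span $\R^S$. The decomposition of $b$ into elements of the $V_k$ is then unique, so the limit is $z_k^*$.

Otherwise $\sum_k\dim V_k>S$, and there are $v_k\in V_k$, not all zero, with $\sum_kv_k=0$. Fix an interior point $x_0$ and choose smooth compactly supported $h_k$ with $\cA_kh_k(x_0)=v_k$. By part (i), the limit of $z_k-z_k^*$ consists of the values on $X$ of the continuous function
\[
  \Pi_k\Pi^{-1}\sum_l\cA_lh_l-\cA_kh_k .
\]
This function equals $-v_k$ at $x_0$, so for some $k$ it is bounded away from zero on a ball. Since $z_k-z_k^*=\cA_k(\hat u_k-u_k^*)(X)$, the bound follows.

\emph{Part (iii).} Now $-\dot z_k$ is the $\Lambda$-orthogonal projection of $r$ onto $V_k^N$. If $\mathbf e_i\in V_k$, then $r+\dot z_k$ is $\Lambda$-orthogonal to every vector supported on equation $i$. As $\Lambda$ is diagonal, $\dot z_k^{(i)}=-r^{(i)}$. Hence $\dot r^{(i)}=-n_ir^{(i)}$, and integration gives the claim.
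\end{proof}

The limit is computed point by point from $b$, without inverting any differential operator. Section~\ref{sec:results} evaluates the resulting errors in the field values themselves.

\subsection{Good Conditioning Excludes Accuracy}

Damping or a different block preconditioner changes the limit, so we now treat the whole class. Fix signs and put $y=\sum_k\pm z_k$. Under strong coupling the correct contributions can nearly cancel, and an accurate solution then needs $\|y\|\gg\|b\|$. The next lemma limits the size of $y$, with no rank assumption on the individual $J_k$.

\begin{lemma}[Bound on cancelling contributions]
\label{lem:cancel}
Fix $\Lambda$. In each case below, $\|r\|_\Lambda\le\|b\|_\Lambda$ and $\|y\|_\Lambda\le\Gamma\|b\|_\Lambda$.

(a)~For the limit of \eqref{eq:flow} with linearized networks, fixed $P_k$, and invertible $K$ of condition number $\kappa$: $\Gamma=\sqrt\kappa$.

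(b)~For the flow \eqref{eq:flow} at time $t$, with arbitrary networks and time-dependent $P_k$: $\Gamma^2=\frac12\int_0^t\lmax(K(s))\,ds$.

(c)~After $t$ steps with linearized networks and step-dependent $P_k$: $\Gamma=2t$ if all steps satisfy $\eta\lmax(K)\le2$, and $\Gamma=\sqrt t$ if all satisfy $\eta\lmax(K)\le1$.

(d)~For linearized networks, fixed $P_k$, and parameter increments $P_kJ_k^\top\Lambda^{1/2}g(K)\Lambda^{1/2}b$, where $g$ is a polynomial of degree less than $t$ with $|1-xg(x)|\le1$ on $[0,\lmax(K)]$: $\Gamma=2t$.
\end{lemma}

Case (c) uses telescoping, as \cite{park} does. Case (d) covers $t$ steps of Chebyshev acceleration and follows the classical polynomial approach to lower bounds \cite{nemirovsky}.

\begin{proof}
Multiplying all residual vectors by $\Lambda^{1/2}$, we may use the Euclidean norm. Let $\Delta=\sum_k\pm K_k$. By the Cauchy--Schwarz inequality,
\[
  |v^\top\Delta w|\le\sum_k\|K_k^{1/2}v\|\,\|K_k^{1/2}w\|\le\|K^{1/2}v\|\,\|K^{1/2}w\|,
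\]
and therefore
\begin{equation}
  \|\Delta w\|^2\le\lmax(K)\,w^\top Kw .
  \label{eq:key}
\end{equation}

\emph{Case (a).} In the limit, $r=0$ and $y=\Delta K^{-1}b$. Thus $\|y\|^2\le\lmax(K)\,b^\top K^{-1}b\le\kappa\|b\|^2$.

\emph{Case (b).} By \eqref{eq:zdot}, $\dot y=-\Delta r$ and $\frac{d}{dt}\|r\|^2=-2r^\top Kr$. Hence $\int_0^t r^\top Kr\,ds\le\frac12\|b\|^2$. Integrating the square root of \eqref{eq:key} and applying Cauchy--Schwarz gives the bound.

\emph{Case (c).} The residual norm does not increase, and each step changes $y$ by $-\eta\Delta r$, which has norm at most $2\|b\|$. If $\eta\lmax(K)\le1$, then
\[
  \|\eta\Delta r_s\|^2\le\eta\,r_s^\top Kr_s\le\|r_s\|^2-\|r_{s+1}\|^2 .
\]
The squared increments of $y$ sum to at most $\|b\|^2$, so $\|y\|\le\sqrt t\,\|b\|$.

\emph{Case (d).} Let $q(x)=1-xg(x)$ and $\ell=\lmax(K)$, so that $r=-q(K)b$ and $y=\Delta g(K)b$. Markov's inequality states that a polynomial of degree at most $t$ bounded by $1$ on $[0,\ell]$ has derivative bounded by $2t^2/\ell$ there. Since $q(0)=1$, this gives $|g|\le2t^2/\ell$. Also $|xg(x)|\le2$. Thus $\ell\,xg(x)^2\le4t^2$, and \eqref{eq:key} completes the proof.
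\end{proof}

For two fields, case (a) is the only obstruction. Let $S=2$ and $\Lambda=I$. Take a space $\mathcal U_1\times\mathcal U_2$ of increments $u^*-\hat u^0$ on which the map to $b$ is a bijection onto $\R^{2N}$, as in a classical collocation method. Define
\begin{equation}
  E:b\mapsto z_1^*-z_2^*,\qquad \Gamma_*=\|E\|,\qquad
  \varepsilon=\max_{b\ne0}\frac{\|z_1(\infty)-z_1^*\|}{\|b\|}.
\end{equation}
The number $\Gamma_*$ measures the cancellation in the PDE, and $\varepsilon$ is the worst-case error of the trained contributions.

\begin{theorem}[Exact trade-off between conditioning and error]
\label{thm:frontier}
For two linearized networks, every fixed block-diagonal preconditioner with an invertible kernel of condition number $\kappa$ satisfies
\begin{equation}
  \sqrt\kappa+2\varepsilon\ge\Gamma_* .
\end{equation}
If $J_1$ and $J_2$ have full row rank, equality is attained for every $\kappa\in[1,\Gamma_*^2]$.
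\end{theorem}

\begin{proof}
Let $\Delta=K_1-K_2$. Since $z_1(\infty)=\frac12(b+\Delta K^{-1}b)$ and $z_1^*=\frac12(b+Eb)$, we have $2\varepsilon=\|\Delta K^{-1}-E\|$. The inequality follows from Lemma~\ref{lem:cancel}(a).

For equality, note that $E$ corresponds to changing the sign of the second increment, so $E^2=I$. Write the polar decomposition as $E=U|E|$. Then $E=E^{-1}=U^\top(U|E|^{-1}U^\top)$, and uniqueness of this decomposition gives $U=U^\top$ and $U|E|U=|E|^{-1}$. In particular, the extreme eigenvalues of $|E|$ are $\Gamma_*$ and $1/\Gamma_*$.

Obtain $F$ from $|E|$ by clipping its eigenvalues to $[\kappa^{-1/2},\kappa^{1/2}]$. Clipping commutes with inversion, so $UFU=F^{-1}$ and $F^{-1/2}UF^{-1/2}=U$. Consequently
\[
  K_{1},K_{2}:=\tfrac12(F^{-1}\pm U)=\tfrac12F^{-1/2}(I\pm U)F^{-1/2}\succeq0 .
\]
By full row rank, these kernels are realized by $P_k=J_k^+K_k(J_k^+)^\top$. Their sum $F^{-1}$ has condition number $\kappa$, and
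\[
  2\varepsilon=\|U(F-|E|)\|=\max\{\Gamma_*-\sqrt\kappa,\ \kappa^{-1/2}-\Gamma_*^{-1}\}=\Gamma_*-\sqrt\kappa .\qedhere
\]
\end{proof}

The endpoint $\varepsilon=0$ corresponds to the classical optimal scaling of a matrix with two blocks \cite{eisenstat,demmel}. The theorem shows that extra parameters lower the condition number below that value only by introducing error. For the exchange system, the trade-off holds for the field values and for all equation weights.

\begin{corollary}[Accuracy lower bounds, reversible exchange]
\label{cor:exchange}
Consider \eqref{eq:exchange} with solution $c^*=\hat c^0+(1,1)$, any fixed points, and any fixed equation weights $\lambda_1,\lambda_2>0$, which may depend on $\gamma$. Let
\[
  \err=\max_{k=1,2}\Bigl(\frac1N\sum_j|\hat c_k(x_j)-c_k^*(x_j)|^2\Bigr)^{1/2},
\]
which is initially $1$. In case (a) of Lemma~\ref{lem:cancel},
\begin{equation}
  \err\ge1-\frac{\sqrt\kappa-1}{2\gamma}.
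  \label{eq:frontier}
\end{equation}
In cases (b)--(d), $\err\ge1-\Gamma/(2\gamma)$. Thus $\err\le\frac12$ requires $\int_0^t\lmax(K)\,ds\ge2\gamma^2$ in case (b), $t\ge\gamma^2$ in case (c) with $\eta\lmax(K)\le1$, and $t\ge\gamma/2$ in the remaining cases.

For linearized networks of full row rank, \eqref{eq:frontier} is attained for every $\kappa\in[1,(1+2\gamma)^2]$. As $\gamma\to\infty$, the two bounds of order $\gamma^2$ and the bound in case (d) are attained up to constants.
\end{corollary}

\begin{proof}
Let $h_k=(\hat c_k-\hat c_k^0)(X)$. Here $b=(\mathbf 1,\mathbf 1)$, $z_1^{(2)}=-\gamma h_1$, and $z_2^{(1)}=-\gamma h_2$. With $y=z_1-z_2$ and $z_1+z_2=b+r$, we obtain
\[
  (y^{(1)},-y^{(2)})-r=b+2\gamma(h_2,h_1)=(1+2\gamma)b-2\gamma(\mathbf 1-h_2,\mathbf 1-h_1).
\]
Since $\|(\mathbf 1-h_2,\mathbf 1-h_1)\|_\Lambda\le\err\cdot\|b\|_\Lambda$, it follows that
\[
  1+2\gamma-2\gamma\err\le\Gamma+\|r\|_\Lambda/\|b\|_\Lambda .
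\]
The last term is zero in case (a) and at most one otherwise. This proves the lower bounds.

For attainment take $\Lambda=I$. At each point, in the orthonormal basis $(1,\pm1)/\sqrt2$, set
\[
  K_1,K_2=\frac12\begin{pmatrix}\kappa^{-1/2}&\pm1\\ \pm1&\kappa^{1/2}\end{pmatrix}\succeq0,
\]
and realize these kernels as in Theorem~\ref{thm:frontier}. The limit has $y=\sqrt\kappa\,(\mathbf 1,-\mathbf 1)$, so $h_1=h_2=\frac{\sqrt\kappa-1}{2\gamma}\mathbf 1$, as required.

Now take $\kappa=(1+2\gamma)^2$. As $b$ is an eigenvector of $K$, the contributions remain proportional to their limits, and $\err=\|r\|/\|b\|$ throughout. The flow halves this ratio with $\int\lmax(K)\,ds=\kappa\ln2$. Steps of size $1/\lmax(K)$ halve it in $O(\kappa)$ iterations, and Chebyshev acceleration halves it in $O(\sqrt\kappa)$.
\end{proof}

\begin{remark}[The spectral bound limits the speed]
Substituting the bound $\lmax(K)\le2$ of \cite{park} into case (b) shows that the block GN flow needs time at least $\gamma^2$ to halve the error. This holds for every architecture and width, including when the Jacobians change during training.
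\end{remark}

\subsection{Why Resampling Does Not Restore Accuracy}

We now draw a new batch of $N$ points at each step and apply block GN with damping $\mu\ge0$ to the exchange system:
\begin{equation}
  \theta_k\leftarrow\theta_k-\eta_tJ_k^\dagger r,\qquad
  J_k^\dagger=J_k^\top(J_kJ_k^\top+\mu I)^+ .
  \label{eq:resample}
\end{equation}
Both $J_k$ and $r$ are evaluated on the current batch.

\begin{assumption}[Stationary kernel and sampling]
\label{asm:stat}
Both networks are linearized with the same kernel $\sum_{\xi\in\mathbb Z}s_\xi e^{i\xi(x-x')}$, where $s_\xi=s_{-\xi}\ge0$ and $\sum_\xi s_\xi\nu_\xi^2<\infty$. Its Hilbert space $\cH$ contains each $c_k^*-\hat c_k^0$. The batches are independent and identically distributed, with a law invariant under translations and reflection of $\mathbb T$. If $\mu=0$, then $\|J_1^+\|$ is bounded over the batches.
\end{assumption}

This covers independent uniform points with $\mu>0$, and a uniformly shifted equispaced grid with $\mu\ge0$. The \emph{effective dimension} of a network on a batch is
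\begin{equation}
  d=\E\,\tr(J_1J_1^\dagger)\in[0,2N].
\end{equation}
Let $\delta_t=(\hat c_1-c_1^*)+(\hat c_2-c_2^*)$ be the error in the total concentration after $t$ steps, and let $\widehat{\delta_t}(\xi)$ denote its Fourier coefficients.

\begin{theorem}[Divergence of resampled block GN]
\label{thm:diverge}
Under Assumption~\ref{asm:stat}, suppose that either

(i)~$d>N+2.3\sqrt\gamma$, and set $\rho_0=(d-N-2.3\sqrt\gamma)/(3.2\gamma)$; or

(ii)~$\mu=0$ and $J_1$ has full row rank almost surely, and set $\rho_0=N/(3.2\gamma)$.

\noindent Then there are a frequency $\xi_*$ with $s_{\xi_*}>0$ and a rate $\rho\ge\rho_0$ such that, for all deterministic step sizes $\eta_t>0$,
\begin{equation}
  \E\,\widehat{\delta_t}(\xi_*)=\widehat{\delta_0}(\xi_*)\prod_{s<t}(1+\rho\eta_s).
  \label{eq:growth}
\end{equation}
If $\widehat{\delta_0}(\xi_*)\neq0$ and $\sum_t\eta_t=\infty$, then $\E\|\delta_t\|_{L_2}\to\infty$. If also $\sum_t\eta_t^2<\infty$, then $\|\delta_t\|_{L_2}\to\infty$ with positive probability, and this probability tends to one as $\sum_t\eta_t^2\to0$.
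\end{theorem}

The proof avoids computing the expected pseudoinverse. A trace identity shows that a positively weighted sum of the eigenvalues of the mean update is negative.

\begin{proof}
\emph{Reduction to one field.} Let $\sigma$ swap the two equation blocks of $\R^{2N}$. Then
\[
  J_1h=\bigl((\cD+\gamma)h(X),\,-\gamma h(X)\bigr),\qquad J_2=\sigma J_1,\qquad J_2^\dagger=J_1^\dagger\sigma .
\]
Adding the two updates \eqref{eq:resample} and using $(I+\sigma)\sigma=I+\sigma$ gives
\begin{equation}
  \delta_{t+1}=(I-\eta_tA_{X_t})\delta_t,\qquad A_X=J_1^\dagger(I+\sigma)J_1 .
  \label{eq:sum}
\end{equation}
Put $C_X=J_1^\dagger J_1$ and $Q_X=J_1J_1^\dagger$. Both are symmetric with spectrum in $[0,1]$. By Assumption~\ref{asm:stat}, $\|A_X\|\le B$ for a constant $B$. The operators $A_X$ and $C_X$ have rank at most $2N$, so their trace norms are uniformly bounded. This justifies exchanging sums and expectations below.

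\emph{Diagonalization of the mean.} The functions $\phi_\xi=\sqrt{s_\xi}\,e^{i\xi x}$ with $s_\xi>0$ form an orthonormal basis of the complexification of $\cH$. Translating or reflecting $X$ conjugates $A_X$ by the corresponding unitary operator on $\cH$. Hence $\E A_X$ commutes with translations, and $(\E A_X)\phi_\xi=m_\xi\phi_\xi$. It is a real operator commuting with reflection, so $\overline{m_\xi}=m_{-\xi}=m_\xi$. Moreover $\sum_\xi|m_\xi|<\infty$. Write $p_\xi=\E\langle\phi_\xi,C_X\phi_\xi\rangle\in[0,1]$.

\emph{Trace identity, case (i).} We have
\[
  J_1\phi_\xi=(\nu_\xi+\gamma,-\gamma)\otimes\phi_\xi(X),\qquad
  (I+\sigma)J_1\phi_\xi=(\nu_\xi,\nu_\xi)\otimes\phi_\xi(X).
\]
Direct substitution shows that
\[
  (0,-\gamma)=\alpha_\xi(\nu_\xi+\gamma,-\gamma)-\beta_\xi(\nu_\xi,\nu_\xi),\qquad
  \alpha_\xi=\frac{\gamma}{\nu_\xi+2\gamma},\quad
  \beta_\xi=\frac{\gamma(\nu_\xi+\gamma)}{\nu_\xi(\nu_\xi+2\gamma)} .
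\]
Let $R$ be the projector onto the second equation block. The last two displays give $J_1^\dagger RJ_1\phi_\xi=\alpha_\xi C_X\phi_\xi-\beta_\xi A_X\phi_\xi$. Taking traces and expectations,
\begin{equation}
  \E\,\tr(RQ_X)=\sum_\xi\alpha_\xi p_\xi-\sum_\xi\beta_\xi m_\xi .
  \label{eq:trace}
\end{equation}
The first diagonal block of $Q_X$ has trace at most $N$, so the left side is at least $d-N$. The formula $\sum_{\xi\in\mathbb Z}(\xi^2+a^2)^{-1}=(\pi/a)\coth\pi a$ and the bound $\pi\coth\pi<3.2$ give
\[
  \sum_\xi\alpha_\xi\le\frac{3.2\gamma}{\sqrt{1+2\gamma}}\le2.3\sqrt\gamma,\qquad
  \sum_\xi\beta_\xi\le\sum_\xi\frac\gamma{\nu_\xi}\le3.2\gamma .
\]
Therefore
\begin{equation}
  \sum_\xi\beta_\xi m_\xi\le-(d-N-2.3\sqrt\gamma),
  \label{eq:negative}
\end{equation}
and $\inf_\xi m_\xi\le-\rho_0$ because the $\beta_\xi$ are positive.

\emph{Trace identity, case (ii).} Let $R'(v,w)=(w,w)$, which has trace $N$. Then $J_1^\dagger R'J_1\phi_\xi=-(\gamma/\nu_\xi)A_X\phi_\xi$. Since $Q_X=I$, taking traces and expectations yields
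\begin{equation}
  \sum_\xi\frac{m_\xi}{\nu_\xi}=-\frac N\gamma ,
  \label{eq:sumrule}
\end{equation}
and again $\inf_\xi m_\xi\le-\rho_0$.

\emph{Growth.} As the $m_\xi$ are summable, their negative infimum is attained; call it $m_{\xi_*}=-\rho$. The batch $X_t$ is independent of $\delta_t$, so \eqref{eq:sum} gives \eqref{eq:growth} and divergence in mean. The pathwise statement is proved in Appendix~\ref{app:path}.
\end{proof}

\begin{remark}[A perfectly conditioned kernel on every batch]
In case (ii), the kernel is exactly $2I$, and a step with $\eta=\frac12$ sets the current batch residual to zero. Loss weights, including adaptive ones, have no effect because $(\Lambda^{1/2}J_k)^+\Lambda^{1/2}=J_k^+$. By contrast, full GN with $J=[J_1\ J_2]$ multiplies the error by $I-\eta J^\dagger J$, which never increases its $\cH\times\cH$ norm for $\eta\le2$. The instability is caused by discarding the cross-network blocks.
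\end{remark}

\begin{remark}[Sharpness of the threshold]
\label{rem:sharp}
Let $s_\xi>0$ exactly for $|\xi|\le n$, let $\mu=0$, and use a shifted grid of $N=2n+1$ points. The vectors $\phi_\xi(X)$ are orthogonal, so $d=N$. The update acts on each frequency of the two errors by
\[
  I-\eta\begin{pmatrix}1&-\chi_\xi\\-\chi_\xi&1\end{pmatrix},\qquad
  \chi_\xi=\frac{2\gamma(\nu_\xi+\gamma)}{(\nu_\xi+\gamma)^2+\gamma^2}\in(0,1),
\]
and converges for every $\eta\in(0,1]$. The threshold above which every instance is unstable therefore lies between $N$ and $N+2.3\sqrt\gamma$ for odd $N$.
\end{remark}

\begin{remark}[Layer-wise GN]
In \cite{park}, SOAP is idealized as GN applied to each layer separately. Suppose that both networks consist of the same $L$ blocks, each with a stationary kernel and its own damped pseudoinverse. The mean multipliers $m_\xi$ of the blocks add, and \eqref{eq:negative} holds for each block. The mean update is thus unstable once the average effective dimension of the blocks exceeds $N+2.3\sqrt\gamma$.
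\end{remark}

Finite networks have kernels that are neither stationary nor identical. The instability survives this perturbation, as proved in Appendix~\ref{app:tanh}.

\begin{proposition}[Finite-width tanh networks]
\label{prop:tanh}
Let the two networks be the linearizations of independent copies of
\[
  n^{-1/2}\sum_{l=1}^n a_l\tanh(v_l\cos x+w_l\sin x+b_l)
\]
at standard Gaussian parameters. Apply \eqref{eq:resample} to the exchange system with $N>2.3\sqrt\gamma$ independent uniform points per step. There is $\mu_0>0$ such that, for each fixed $\mu\in(0,\mu_0)$, the following holds with probability tending to one as $n\to\infty$. For almost every initial error in $\cH_1\times\cH_2$ and all deterministic steps $\eta_t>0$ with $\sum_t\eta_t=\infty$, the expected $L_2$ error tends to infinity.
\end{proposition}

\begin{table}[ht]
\caption{Scope summary. All statements assume a linear PDE and segregated networks.}
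\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{@{}llllll@{}}
\toprule
Statement & System & Points & Preconditioner & Networks & Weights\\
\midrule
Theorem~\ref{thm:limit} & Any \eqref{eq:system} & Fixed & Undamped block GN & Saturated & Uniform; any in (iii)\\
Theorem~\ref{thm:frontier} & Two fields & Fixed & Any fixed block-diagonal & Linearized & Uniform\\
Corollary~\ref{cor:exchange} & Exchange & Fixed & As in Lemma~\ref{lem:cancel} & Linearized; any for flows & Any fixed pair\\
Theorem~\ref{thm:diverge} & Exchange & Resampled & Block GN, $\mu\ge0$ & Linearized, stationary & Uniform; any in (ii)\\
Proposition~\ref{prop:tanh} & Exchange & Resampled & Block GN, small $\mu>0$ & Linearized, wide tanh & Uniform\\
\bottomrule
\end{tabular}}
\end{table}

\section{Closed-form Results on the Benchmarks}
\label{sec:results}

All values in this section are obtained analytically.

\subsection{Thermoelasticity}

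Start from $\hat T^0=1$ and $\hat u^0=0$, with $\gamma>0$. Use linearized networks whose spaces consist of functions vanishing at both endpoints and contain all smooth such functions; $H^3\cap H_0^1$ is an example. Take the first $N$ terms of a dense sequence of distinct interior points. Saturation holds with $V_T=\R^2$ and $V_u=\operatorname{span}\{\mathbf e_2\}$, so the block GN kernel has only the eigenvalues $1$ and $2$.

By Theorem~\ref{thm:limit}(iii), the trained displacement satisfies $-\hat u''(x_j)=\frac12f_u(x_j)$, whatever the weights. The Dirichlet solution of $-\bar u''=\frac12f_u$ is
\[
  \bar u=\tfrac12\sin2\pi x+\frac{\gamma}{2\pi}\psi,\qquad \psi=\cos\pi x-1+2x .
\]
Block GN moves within the row space of $J_u$, so $\hat u$ is the orthogonal projection of $\bar u$ onto that space. These row spaces increase with $N$. Their union is dense, because a function with zero boundary values and $h''=0$ on a dense set vanishes. Hence $\hat u\to\bar u$ uniformly as $N\to\infty$.

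Using $\|\psi\|_{L_2}^2=\frac56-\frac8{\pi^2}$ and $\langle\psi,\sin2\pi x\rangle=\frac1{3\pi}$, the limiting relative error is
\begin{equation}
  \frac{\|\bar u-u^*\|_{L_2}}{\|u^*\|_{L_2}}
  =\Bigl[\frac14-\frac{\gamma}{3\pi^2}+\frac{\gamma^2}{2\pi^2}\Bigl(\frac56-\frac8{\pi^2}\Bigr)\Bigr]^{1/2}.
\end{equation}
Plain gradient flow and full GN instead project $(T^*-1,u^*)$ onto the row space of the joint Jacobian. The homogeneous system has only the zero solution, so the same density argument shows that their errors tend to zero (Table~\ref{tab:thermo}).

\begin{table}[ht]
\caption{Relative $L_2$ error of the fully trained displacement as $N\to\infty$ (linearized networks).}
\label{tab:thermo}
\centering
\begin{tabular}{@{}lcccccc@{}}
\toprule
$\gamma$ & 1 & 5 & 10 & 25 & 50 & 100\\
\midrule
Block GN & 0.47 & 0.33 & 0.17 & 0.36 & 1.20 & 2.90\\
Gradient flow or full GN & 0 & 0 & 0 & 0 & 0 & 0\\
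\bottomrule
\end{tabular}
\end{table}

\subsection{Reaction--Diffusion}

Start from the linear interpolants of the boundary data, $(2,\,3-2x,\,2)$. For $\gamma>0$, all three spaces $V_k$ contain $\mathbf e_2$, and
\[
  b^{(2)}=-\pi^2\cos\pi x+\gamma\sin\pi x-(1+\gamma)\psi+\sin2\pi x .
\]
Theorem~\ref{thm:limit}(iii) gives $\hat c_C=2+b^{(2)}/3$ at the collocation points, for any saturated networks and any weights. If $x=\frac12$ is one of the points, the trained value there is $2+\gamma/3$, while the true value is $2$.

\subsection{Reversible Exchange}

The smallest instance of Theorem~\ref{thm:diverge}(ii) has $\cH=\operatorname{span}\{1,\cos,\sin\}$ and one uniform point $x$ per batch. Then $A_Xh=(\cD h)(x)\,g$, where $g=J_1^+(1,1)$ is a combination of $1$ and $\cos(\cdot-x)$ with $g(x)=-1/\gamma$ and $\cD g(x)=2$. Thus
\[
  g=-(2+2/\gamma)+(2+1/\gamma)\cos(\cdot-x).
\]
Averaging over $x$ gives $m_0=-2-2/\gamma$ and $m_{\pm1}=2+1/\gamma$. These satisfy $\sum_\xi m_\xi/\nu_\xi=-1/\gamma$, in agreement with \eqref{eq:sumrule}. At $\eta=\frac12$, each step solves its batch exactly and more than doubles the expected spatial mean of $\delta_t$.

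\section{Discussion}

\textbf{Conditioning and cancellation.}\; Under fast exchange, each field's contribution is of order $\gamma$, while their sum is of order one. A well-conditioned block-diagonal method removes the residual before the networks can build up such contributions. The small kernel eigenvalues that overparameterization can eliminate are the ones needed to reach the correct solution.

\textbf{Implications for SOAP.}\; These results do not contradict the accuracy observed for SOAP in \cite{park}. They show that a coupling-independent kernel spectrum is not enough to explain it: exact block GN has such a spectrum on the thermoelasticity benchmark and is inaccurate there. The difference between the practical optimizer and its idealization therefore matters. For resampled block GN, the effective dimension gives a computable warning. Under Assumption~\ref{asm:stat}, stability requires $d\le N+2.3\sqrt\gamma$, which is only about half of the $2N$ rows when $N\gg\sqrt\gamma$.

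\textbf{Limitations.}\; Saturation is an exact-rank property and may fail at floating-point tolerance for smooth networks; the lower bounds of Corollary~\ref{cor:exchange} do not use it. Those bounds concern the error at the collocation points, so they imply bounds in the maximum norm but not in the continuous $L_2$ norm. They do not cover time-varying weights, or momentum combined with a time-varying preconditioner, and so they do not cover SOAP as implemented. Theorem~\ref{thm:diverge} is proved for one periodic system, with curvature and residual taken from the same batch. For constant steps it gives divergence in mean, and it does not assert stability below the threshold. Nonlinear PDEs and shared networks are not treated.

\section{Conclusion}

For linear coupled systems with segregated networks, the coupling-independent spectral bound of block GN cannot be improved to an accuracy guarantee. On fixed points, saturated block GN assigns the correct contributions for all solutions only when the system decouples. For two linearized networks of full row rank, the best trade-off available to a block-diagonal preconditioner is $\sqrt\kappa+2\varepsilon=\Gamma_*$. With resampled points and a stationary kernel, block GN on the exchange system is unstable at every step size once its effective dimension exceeds $N+2.3\sqrt\gamma$. Whether the running averages used by Kronecker-factored optimizers prevent this instability remains open.

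\appendix

\section{Proofs}

\subsection{Pathwise Divergence in Theorem~\ref{thm:diverge}}
\label{app:path}

Norms and inner products are those of $\cH$. Put $\Phi_t=\prod_{s<t}(1+\rho\eta_s)$ and $W_t=\prod_{s<t}(1+B^2\eta_s^2)$. The operator $\E A_X$ is self-adjoint with least eigenvalue $-\rho$. Hence \eqref{eq:sum} gives
\[
  \E\|\delta_{t+1}\|^2\le(1+2\rho\eta_t+B^2\eta_t^2)\,\E\|\delta_t\|^2
  \le(1+\rho\eta_t)^2(1+B^2\eta_t^2)\,\E\|\delta_t\|^2 ,
\]
so that $\E\|\delta_t\|^2\le\Phi_t^2W_t\|\delta_0\|^2$.

The sequence $Z_t=\langle\phi_{\xi_*},\delta_t\rangle/\Phi_t$ is a martingale with $Z_0\ne0$ and increments
\[
  Z_{t+1}-Z_t=-\eta_t\langle\phi_{\xi_*},(A_{X_t}-\E A_X)\delta_t\rangle/\Phi_{t+1}.
\]
Bounding the conditional variance by the conditional second moment,
\[
  \E|Z_{t+1}-Z_t|^2\le B^2\eta_t^2W_t\|\delta_0\|^2=(W_{t+1}-W_t)\|\delta_0\|^2 .
\]
If $\sum_t\eta_t^2<\infty$, the martingale is bounded in mean square. It converges almost surely and in mean square to a limit $Z_\infty$ with mean $Z_0$. By Cauchy--Schwarz,
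\[
  \Pr(Z_\infty\neq0)\ge\frac{|Z_0|^2}{\E|Z_\infty|^2}
  \ge\frac{|Z_0|^2}{|Z_0|^2+\bigl(e^{B^2\sum_t\eta_t^2}-1\bigr)\|\delta_0\|^2}.
\]
On this event, $|\widehat{\delta_t}(\xi_*)|=\sqrt{s_{\xi_*}}\,\Phi_t|Z_t|\to\infty$ because $\sum_t\eta_t=\infty$. Thus $\|\delta_t\|_{L_2}\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:tanh}}
\label{app:tanh}

\emph{Limiting kernel.} With $\zeta_l(x)=v_l\cos x+w_l\sin x+b_l$, each tangent kernel is the average over $l$ of
\[
  \tanh\zeta_l(x)\tanh\zeta_l(x')+a_l^2\tanh'\zeta_l(x)\tanh'\zeta_l(x')\bigl(1+\cos(x-x')\bigr).
\]
Consider the separable Banach space of functions on $\mathbb T^2$ with continuous derivatives up to order two in each variable. Averages of independent, identically distributed elements of a separable Banach space converge almost surely to their mean if the norm is integrable \cite{ledoux}. Here every derivative of a summand is bounded by a polynomial in its Gaussian parameters. Both kernels therefore converge in this space to the same smooth kernel, which is stationary because $(v_l,w_l)$ is rotation invariant.

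Both terms of the summand are positive semidefinite kernels. Hence $s_\xi$ is at least the mean squared modulus of the $\xi$-th Fourier coefficient of $\tanh\zeta_l$. For $w_l=0$ and small $v_l$, that coefficient is
\[
  (v_l/2)^{|\xi|}\tanh^{(|\xi|)}(b_l)/|\xi|!+O(|v_l|^{|\xi|+1}).
\]
It is continuous in the parameters and not identically zero, so $s_\xi>0$ for all $\xi$.

Thus $\cH$ contains all trigonometric polynomials, which can interpolate values and second derivatives at distinct points. It follows that $J_1$ has full row rank almost surely, and $d\to2N$ as $\mu\downarrow0$ by monotone convergence. Since $N>2.3\sqrt\gamma$, there is $\mu_0>0$ such that Theorem~\ref{thm:diverge}(i) applies to the limiting kernel for $0<\mu<\mu_0$.

\emph{Perturbation.} For kernels $\Theta_1,\Theta_2$, one step changes an error $e\in C^2(\mathbb T)^2$ by $-\eta Me$ on average, where
\[
  (Me)_k(x)=\E_X\Bigl[\bigl(\cA_k\Theta_k(x,\cdot)(X)\bigr)^\top(G_k+\mu I)^{-1}(\cA_1e_1+\cA_2e_2)(X)\Bigr].
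\]
Here $G_k=J_kJ_k^\top\succeq0$ is obtained by applying $\cA_k$ to both variables of $\Theta_k$ and evaluating on $X$. Because $\mu>0$, the operator $M$ on $C^2(\mathbb T)^2$ depends continuously in operator norm on the kernels. Thus $M_n\to M_\infty$ in norm almost surely.

Each $M_n$ has range in the finite-dimensional space $\cH_1\times\cH_2$, so $M_\infty$ is compact. By the proof of Theorem~\ref{thm:diverge}, it has the eigenvalue $-\rho<0$ with eigenfunction $(\phi_{\xi_*},\phi_{\xi_*})$. This eigenvalue is isolated. Enclose it in a circle that lies in the open left half-plane and avoids the spectrum of $M_\infty$. The resolvents of $M_n$ converge uniformly on the circle, so the associated Riesz projections converge and are nonzero for large $n$. Hence $M_n$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda<0$, and its eigenfunction lies in the complexification of $\cH_1\times\cH_2$.

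Let $\omega$ be a corresponding left eigenvector of the restriction of $M_n$ to that space. Then
\[
  |\omega(\E e_t)|=|\omega(e_0)|\prod_{s<t}|1-\eta_s\lambda|
  \ge|\omega(e_0)|\prod_{s<t}\bigl(1+\eta_s|\operatorname{Re}\lambda|\bigr).
\]
This tends to infinity unless $e_0$ lies in the proper subspace $\ker\omega$. All norms on a finite-dimensional space are equivalent, so $\E\|e_t\|_{L_2}\to\infty$. \qed

\end{document}
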